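# Splitting the Distance Matrix Is Asymptotically Exact for Hamming and Manhattan Quadratic Assignment Problems on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Manhattan distance matrix of a grid is a sum of one matrix for each coordinate, and so is the Hamming distance matrix of a hypercube. Solving a separate quadratic assignment problem (QAP) for each summand gives a lower bound for the original QAP. We ask how much this bound loses by ignoring the requirement that the coordinates fit together into a bijection. When the flow matrix is the adjacency matrix of a random regular graph of fixed degree at least three, we prove that with high probability the relative loss is $O(\ln\ln n/\sqrt{\ln n})$, simultaneously for all grids with $n$ nodes in all dimensions. On these instances the Hamming QAP therefore reduces asymptotically to minimum bisection, and the Manhattan QAP on a rectangle to minimum linear arrangement. The proof gives a randomized polynomial-time procedure for merging solutions of the separate problems. For random graphs with unequal bounded degrees the bound can fail completely. In the Hamming case we give a corrected bound for such graphs and prove that it is asymptotically exact.

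**Key words.** Quadratic Assignment Problem (QAP), Matrix Splitting, Random Regular Graph, Minimum Bisection, Linear Arrangement, Lower Bound.

## 1 Introduction

Given a flow matrix $A$ and a distance matrix $B$ of order $n$, the quadratic assignment problem asks for

$$\operatorname{opt}(A,B)=\min_{X\in\Pi}\operatorname{Tr}(AXBX^T),\tag{1}$$

where $X$ ranges over the permutation matrices. Write $[k]=\{1,\dots,k\}$. Throughout, $B$ is the Manhattan distance matrix of a grid

$$[k_1]\times\cdots\times[k_r],\qquad k_1\ge\cdots\ge k_r\ge2,\qquad k_1\cdots k_r=n,$$

whose diameter is $D=\sum_s(k_s-1)$. Rectangular grids ($r=2$) occur in facility layout. When $r=d$ and every $k_s$ equals 2, $B$ is the Hamming distance matrix $H$ of the $d$-dimensional hypercube, which occurs in channel coding.

Mittelmann and Peng [12] derived compact semidefinite relaxations for these two classes. For a rectangle they split $B$ into row and column distances and give each part its own matrix variable. Every grid has such a decomposition, namely $B=B_1+\cdots+B_r$ with $(B_s)_{uv}=|u_s-v_s|$. It yields the *splitting bound*

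$$\operatorname{split}(A,B)=\sum_{s=1}^r\operatorname{opt}(A,B_s)\le\operatorname{opt}(A,B).\tag{2}$$

Here each coordinate is treated exactly, and all interaction between coordinates is discarded. Our question is how much that interaction costs on a typical sparse instance.

One would expect it to cost a constant factor. On a rectangle, each row must meet each column in exactly one facility. On a hypercube, the $s$-th coordinate must halve each of the $2^{s-1}$ sets determined by the earlier coordinates. Optimal solutions of the separate problems have no evident reason to satisfy these conditions.

We prove that the cost is nevertheless asymptotically negligible. If $A$ is the adjacency matrix of a random $\Delta$-regular graph $G$, with $\Delta\ge3$ fixed, then with high probability

$$\operatorname{opt}(A,B)=\Big(1+O\Big(\frac{\ln\ln n}{\sqrt{\ln n}}\Big)\Big)\operatorname{split}(A,B)\tag{3}$$

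for every grid with $n$ nodes. In particular $\operatorname{opt}(A,H)\sim 2d\operatorname{bw}(G)$, where $\operatorname{bw}(G)$ is the bisection width. For random graphs with unequal bounded degrees, (3) can be false. We determine the asymptotic optimum of the Hamming QAP in that case too: one must restrict to bisections that halve every class of vertices with the same local neighborhood.

The closest earlier result that we know is due to Rajan, Kalinowski, Klavžar, Mokhtar and Rajalaxmi [15]. They state the hypercube case of (2) and prove equality for several highly symmetric families, including balanced complete multipartite graphs and folded hypercubes. Classical work on random QAPs [1, 7] concerns dense instances, in which all assignments have asymptotically the same cost. Paul, Shao and Stanley [14] study random instances by methods of statistical physics and by simulation, including random graphs placed on a rectangle. For random regular graphs, expansion shows that both sides of (2) have order $nD$. We know of no earlier result showing that their ratio tends to one.

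Our method is to solve each coordinate problem on its own slightly perturbed copy of $G$. The idea comes from disorder chaos in spin glasses. Chatterjee [2] used independent perturbations to produce nearly orthogonal near-optimal states. He also used interpolation to pass from large perturbations to small ones, and we borrow both devices. Chen, Handschy and Lerman [3] obtained exponentially many such states in dense Gaussian models. For diluted spin glasses, chaos is proved in [5] at large connectivity and in [4] under perturbation of symmetrically distributed couplings.

For the hypercube, small pairwise correlations are not enough. We need solutions that are nearly orthogonal to a subspace of dimension almost linear in $n$, which may itself depend on $G$. We obtain them at fixed degree, and for the output of an arbitrary algorithm, by permuting the small components that survive a large perturbation.

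Section 2 proves this property of perturbed graphs. Section 3 uses it to construct assignments and contains the main theorems. In Section 4 we compare the optimum with the semidefinite bound of [12], and Section 5 lists some remaining questions.

## 2 Properties of perturbed random graphs

Fix $\Delta\ge3$. All implied constants may depend on $\Delta$. Attach at most $\Delta$ half-edges to each vertex of $[n]$, with an even total $2N$. A *pairing* is a perfect matching of the half-edges, and we identify it with the resulting multigraph. Unless stated otherwise, $G$ is a uniformly random pairing. A *relabeling* is a permutation of the vertices and of the half-edges that preserves incidence.

The *$R$-ball* of a vertex $i$ is the multigraph, rooted at $i$, formed by the edges having an end at distance less than $R$ from $i$. Grouping vertices with isomorphic $R$-balls partitions $[n]$ into the *$R$-classes* of $G$.

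**Definition 2.1.** *A rule assigns to each pairing $G$ a random vector $f(G)\in\mathbb R^n$ such that $f(\gamma G)$ and $\gamma f(G)$ have the same distribution for every relabeling $\gamma$. The rule is $R$-centered if $f(G)$ always lies in $[-1,1]^n$ and sums to zero on every $R$-class of $G$.*

Different calls to a rule use independent internal randomness. Any algorithm becomes a rule if we apply a uniformly random relabeling to its input and undo the relabeling on its output.

For $0<t<1$, the *$t$-perturbation* $G'$ of $G$ is obtained by deleting each edge independently with probability $t$ and matching the freed half-edges uniformly at random. Given the set $F$ of retained edges, $G$ and $G'$ are independent uniform completions of $F$. Hence $G'$ is a uniform pairing, and

$$\mathbb E\,[u(G)v(G')]=\mathbb E\big[\mathbb E[u(G)\mid F]\;\mathbb E[v(G)\mid F]\big]$$

for all functions $u,v$. The Markov operator $Ku(G)=\mathbb E[u(G')\mid G]$ is therefore self-adjoint, with spectrum in $[0,1]$.

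We use the following form of Azuma's inequality [10, 16]. Let $Z$ depend on at most $b$ successive random choices. Suppose that, given any history and any two outcomes of the next choice, the remaining choices can be coupled so that the two values of $Z$ differ by at most $a$. Then

$$\Pr(|Z-\mathbb EZ|>u)\le2\exp\big(-u^2/(2ba^2)\big).\tag{4}$$

We first treat a perturbation so large that the surviving edges form mostly small components.

**Lemma 2.2.** *There is a constant $C_0=C_0(\Delta)$ with the following property. Let $R\ge2$ be an integer, and let*

$$L=R^{C_0R},\qquad n\ge L^2,\qquad m=\lfloor n/L\rfloor.\tag{5}$$

*Let $q\le R$ be a positive integer with $(1-t)^q\le1/(e^2\Delta)$. Let $G_0$ be a uniform pairing, and let $G_1,\dots,G_q$ be obtained from it by successive $t$-perturbations. Then every $R$-centered rule satisfies*

$$\mathbb E\,\langle f(G_0),f(G_q)\rangle^{2m}\le(5e^{-R}n)^{2m}.$$

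*Proof.* Put $x=f(G_0)$, $x'=f(G_q)$ and $\theta=e^{-R}$. Label each half-edge $h$ by the last step $\tau(h)\in[q]$ at which it was freed, with $\tau(h)=0$ if it was never freed. The half-edges with label 0 form a set $F$ of edges common to $G_0$ and $G_q$. The process has two symmetries.

(a) Given $(G_0,x)$, the distribution of $\tau$ is invariant under the group $W$ that permutes the edges of $G_0$ and exchanges the two halves of any edge. This holds because the perturbation makes no reference to vertices.

(b) Given $(G_0,x,\tau)$, the pairing $G_q$ consists of $F$ and independent uniform perfect matchings of the sets $\tau^{-1}(j)$, $j\in[q]$. Indeed, the half-edges of $\tau^{-1}(j)$ are matched among themselves at step $j$ and never freed again. Replacing their matching by any other in $G_j,\dots,G_q$ gives a trajectory with the same freed sets and the same probability.

Call a component of $([n],F)$ *small* if it has at most $R$ vertices. The *type* of a vertex in a small component is the isomorphism class of that component, rooted at the vertex and carrying all its half-edges with their labels. Let $V_\alpha$ be the set of vertices of type $\alpha$, and let $V_\infty$ be the set of vertices outside small components. A type can be recorded in $R\Delta$ slots, each of which is empty, carries a label in $[q]$, or is paired with another slot. So the number of types is at most

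$$M=(R\Delta+R+1)^{R\Delta}.$$

*Step 1: few vertices lie in large components.* Given $G_0$, its edges belong to $F$ independently, each with probability at most $1/(e^2\Delta)$. A vertex of $V_\infty$ lies in a subtree of $F$ with $R$ edges. At most $(e\Delta)^R$ subtrees of $G_0$ with $R$ edges contain a given vertex. Thus $\mathbb E[\,|V_\infty|\mid G_0]\le\theta n$. Adding one edge to $F$ changes $|V_\infty|$ by at most $2R$, so (4) gives

$$\Pr(|V_\infty|>2\theta n)\le2\exp\big(-\theta^2n/(4\Delta R^2)\big).\tag{6}$$

*Step 2: $x$ is nearly centered on each type.* Let $\sigma_\alpha=\sum_{i\in V_\alpha}x_i$. By (a), to bound the tail of $\sigma_\alpha$ we may fix $(G_0,x,\tau)$ and replace $\tau$ by $\tau\circ w$, where $w$ is uniform in $W$.

Whether $i\in V_\alpha$ is determined by the labeled $R$-ball of $i$ in $G_0$. An isomorphism between two $R$-balls induces a bijection between their half-edges that extends to an element of $W$. Hence $\Pr_w(i\in V_\alpha)$ is constant on each $R$-class. Since $f$ is $R$-centered, $\mathbb E_w\sigma_\alpha=0$.

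Expose $w$ one edge at a time. Two outcomes of a choice can be coupled so that the final labelings differ on at most two edges. A vertex whose type changes must lie, under one of the two labelings, in a small component containing an end of these edges. There are at most $8R$ such vertices. By (4),

$$\Pr(|\sigma_\alpha|>\theta n/M)\le2\exp\big(-\theta^2n/(64\Delta R^2M^2)\big).\tag{7}$$

*Step 3: permuting the small components.* Condition on $(G_0,x,\tau)$. Let $\Gamma$ be the group of relabelings that preserve $F$ and $\tau$ and fix every vertex of $V_\infty$ together with its half-edges. By (b), the conditional distribution of $G_q$ is $\Gamma$-invariant. Since $f$ is a rule, so is that of $x'$. We may therefore fix $x'$ and study $\langle x,\gamma x'\rangle$ for a uniform $\gamma\in\Gamma$.

The group $\Gamma$ acts transitively on each nonempty $V_\alpha$. Hence

$$\big|\mathbb E_\gamma\langle x,\gamma x'\rangle\big|\le|V_\infty|+\sum_\alpha|\sigma_\alpha|.$$

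Expose $\gamma$ one small component at a time. Two outcomes of a choice can be coupled to differ on at most two components, which changes the inner product by at most $4R$. So the inner product is within $\theta n$ of its mean, except with probability $2\exp(-\theta^2n/(32R^2))$. Together with (6) and (7), this gives

$$\Pr(|\langle x,x'\rangle|>4\theta n)\le(2M+4)\exp\big(-\theta^2n/(64\Delta R^2M^2)\big).\tag{8}$$

Choose $C_0$ so that $L\ge192\Delta R^3M^2e^{2R}$ for all $R\ge2$. Since $2M+4\le L\le e^{Rn/L}$, the right side of (8) is at most $e^{-2Rn/L}\le\theta^{2m}$. As $|\langle x,x'\rangle|\le n$, we conclude that

$$\mathbb E\langle x,x'\rangle^{2m}\le(4\theta n)^{2m}+(\theta n)^{2m}\le(5\theta n)^{2m}.\qquad\square$$

We now pass to a single small perturbation, and from inner products to subspaces.

**Theorem 2.3.** *Let $R\ge2$ be an integer and assume (5). Let $f$ be an $R$-centered rule and $G'$ a $t$-perturbation of the uniform pairing $G$. Let $P$ be a random orthogonal projection of rank at most $n/L$ that is conditionally independent of $(G',f(G'))$ given $G$. Then*

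$$\mathbb E\|Pf(G')\|^2\le41\,n\exp\Big(-\frac{tR}{3+\ln\Delta}\Big).$$

*Proof.* Let $q=\lceil(2+\ln\Delta)/t\rceil$, so that $(1-t)^q\le1/(e^2\Delta)$ and $q\le(3+\ln\Delta)/t$. If $q>R$, the asserted bound exceeds $n$ and there is nothing to prove. Assume $q\le R$, and define the tensor-valued function

$$\Phi(G)=\mathbb E\big[(f(G)/\sqrt n)^{\otimes2m}\mid G\big],$$

which satisfies $\|\Phi(G)\|\le1$. By the spectral theorem,

$$\varphi(j):=\mathbb E\langle\Phi(G),K^j\Phi(G)\rangle=\int_0^1z^j\,d\nu(z)$$

for a positive measure $\nu$ of mass at most 1. Lemma 2.2 states that $\varphi(q)\le(5e^{-R})^{2m}$. Hölder's inequality gives

$$\mathbb E\|K\Phi(G)\|^2=\varphi(2)\le\varphi(1)\le\varphi(q)^{1/q}.$$

By Jensen's inequality,

$$\mathbb E\|K\Phi(G)\|^{1/m}\le(5e^{-R})^{1/q}\le5e^{-R/q}.\tag{9}$$

Now condition on $(G,P)$, and let $g$ be an independent standard Gaussian vector in the range of $P$. For every vector $v$ we have $\mathbb E_g\langle g,v\rangle^{2m}=(2m-1)!!\,\|Pv\|^{2m}$. Since $\operatorname{rank}P\le m$, we also have

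$$\mathbb E_g\|g\|^{2m}=\prod_{j=0}^{m-1}(\operatorname{rank}P+2j)\le(3m)^m.$$

Conditional independence and the Cauchy–Schwarz inequality yield

$$(2m-1)!!\;\mathbb E\big[(\|Pf(G')\|^2/n)^m\mid G,P\big]=\mathbb E_g\langle g^{\otimes2m},K\Phi(G)\rangle\le(3m)^m\|K\Phi(G)\|.$$

Because $(2m-1)!!\ge m!\ge(m/e)^m$, it follows that

$$\mathbb E\big[\|Pf(G')\|^2\mid G,P\big]\le3e\,n\,\|K\Phi(G)\|^{1/m}.$$

Take expectations and use (9), noting that $15e<41$. $\square$

## 3 Asymptotically exact bounds for QAPs

We first show how to merge solutions of the coordinate problems into one assignment. We then apply the construction to regular graphs, and finally correct the splitting bound for graphs with unequal degrees.

From now on $A$ is the adjacency matrix of $G$. A *$k$-layering* is a vector $y\in[k]^n$ that takes each value exactly $n/k$ times. Its length is

$$\operatorname{len}_G(y)=\sum_{ij\in E(G)}|y_i-y_j|,$$

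and $\operatorname{la}_k(G)$ denotes the minimum length. Thus $\operatorname{la}_2(G)=\operatorname{bw}(G)$, while $\operatorname{la}_n(G)$ is the length of a minimum linear arrangement.

An assignment is a bijection $\pi=(\pi_1,\dots,\pi_r)$ from $[n]$ to the grid. Each $\pi_s$ is a $k_s$-layering, and the cost of $\pi$ in (1) is $2\sum_s\operatorname{len}_G(\pi_s)$. Likewise $\operatorname{split}(A,B)=2\sum_s\operatorname{la}_{k_s}(G)$.

### 3.1 Merging solutions of the coordinate problems

Define the *imbalance* of a $k$-layering $y$ by

$$\operatorname{imb}_R(G,y)=\sum_S\sum_{j=1}^k\Big|\,|\{i\in S:y_i=j\}|-\frac{|S|}{k}\Big|,$$

where $S$ runs over the $R$-classes of $G$. For $0<\varepsilon\le1/2$, put

$$R(\varepsilon)=\big\lceil\varepsilon^{-1}(3+\ln\Delta)\ln(41/\varepsilon^4)\big\rceil.$$

When $t=\varepsilon$ and $R\ge R(\varepsilon)$, the bound in Theorem 2.3 is at most $\varepsilon^4n$.

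**Proposition 3.1.** *Let $R\ge R(\varepsilon)$ and assume (5). For each $s$, let $y_s$ be a rule whose values are $k_s$-layerings. There is a randomized procedure that calls each rule once, otherwise runs in polynomial time, and returns an assignment $\pi$ with*

$$\begin{aligned}\mathbb E\sum_s\operatorname{len}_G(\pi_s)\le{}&\sum_s\mathbb E\Big[\operatorname{len}_G(y_s(G))+\Delta(k_s-1)\operatorname{imb}_R(G,y_s(G))\Big]\\&+\Delta nD\Big(3\varepsilon+\frac{\ln L}{\ln n}\Big).\end{aligned}$$

*Proof.* Draw $\varepsilon$-perturbations $G^{(1)},\dots,G^{(r)}$ of $G$, independently given $G$, and put $y^{(s)}=y_s(G^{(s)})$. Divide each $[k_s]$ into at most $\lceil1/\varepsilon\rceil\le2/\varepsilon$ intervals of diameter at most $\varepsilon(k_s-1)$.

At stage $s=1,\dots,r$ we give every vertex one interval of $[k_s]$. A *cell* is the set of vertices that have received a given sequence of intervals. We maintain the invariant that, after stage $s$, the cell of $(J_1,\dots,J_s)$ has exactly $|J_1|\cdots|J_s|\,k_{s+1}\cdots k_r$ vertices.

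At stage $s$, vertex $i$ requests the interval containing $y^{(s)}_i$. Within each existing cell $S$, the interval $J$ has quota $|S||J|/k_s$, which is an integer by the invariant. Grant as many requests as the quotas allow, and use the refused vertices to fill the remaining places, breaking ties by vertex number. This preserves the invariant. After the last stage, map each cell bijectively onto its box $J_1\times\cdots\times J_r$. The result is an assignment $\pi$.

Call $s$ *early* if $k_1\cdots k_{s-1}\le n/L$, and *late* otherwise. Fix an early $s$, and let $P$ be the projection that averages a vector over each cell existing before stage $s$. Its rank is at most $n/L$. It depends only on $y^{(1)},\dots,y^{(s-1)}$, so it is conditionally independent of $(G^{(s)},y^{(s)})$ given $G$.

For each interval $J$ of $[k_s]$, define

$$h^J_i=\mathbf 1\{y_i^{(s)}\in J\}-|J|/k_s.$$

The number of requests refused at stage $s$ is $\rho_s=\frac12\sum_J\|Ph^J\|_1$. Let $f^J$ be obtained from $h^J$ by subtracting its mean on each $R$-class of $G^{(s)}$. Then $f^J$ is the value at $G^{(s)}$ of an $R$-centered rule, and

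$$\sum_J\|h^J-f^J\|_1\le\operatorname{imb}_R(G^{(s)},y^{(s)}).$$

Theorem 2.3 gives $\mathbb E\|Pf^J\|_1\le\sqrt n\,(\mathbb E\|Pf^J\|^2)^{1/2}\le\varepsilon^2n$. Since $P$ is a contraction in the $\ell_1$ norm,

$$\mathbb E\rho_s\le\varepsilon n+\mathbb E\operatorname{imb}_R(G^{(s)},y^{(s)}).\tag{10}$$

If the request of $i$ was granted, then $|\pi_s(i)-y_i^{(s)}|\le\varepsilon(k_s-1)$. In every case this difference is at most $k_s-1$. Let $\delta_s$ be the number of edges deleted in forming $G^{(s)}$, so that $\mathbb E\delta_s\le\varepsilon\Delta n/2$. Then

$$\operatorname{len}_G(\pi_s)\le\operatorname{len}_{G^{(s)}}(y^{(s)})+(k_s-1)\big(\delta_s+\Delta(\varepsilon n+\rho_s)\big).\tag{11}$$

The pair $(G^{(s)},y^{(s)})$ has the same distribution as $(G,y_s(G))$. Thus (10) and (11) bound the contribution of the early coordinates as required.

For late coordinates we use $\operatorname{len}_G(\pi_s)\le\Delta n(k_s-1)$. The late side lengths are the smallest ones, and their product is less than $L$. Since $(k-1)/\ln k$ increases with $k$,

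$$\sum_{s\text{ late}}(k_s-1)\le\frac{D}{\ln n}\sum_{s\text{ late}}\ln k_s\le D\,\frac{\ln L}{\ln n}.$$

Adding the two contributions proves the proposition. $\square$

### 3.2 Hamming and Manhattan QAPs on random regular graphs

Put $\varepsilon_n=\ln\ln n/\sqrt{\ln n}$. The following is our main result.

**Theorem 3.2.** *For every $\Delta\ge3$ there is a constant $C$ such that the following holds. Let $G$ be a uniformly random simple $\Delta$-regular graph on $n$ vertices, where $\Delta n$ is even. With probability tending to one, the Manhattan distance matrix $B$ of every grid with $n$ nodes satisfies*

$$\operatorname{split}(A,B)\le\operatorname{opt}(A,B)\le(1+C\varepsilon_n)\operatorname{split}(A,B).$$

*Proof.* First let $G$ be a uniform $\Delta$-regular pairing. Take $\varepsilon=\varepsilon_n$ and $R=R(\varepsilon_n)$. Then $R=O(\sqrt{\ln n})$ and $\ln L=O(\varepsilon_n\ln n)$, so (5) holds for large $n$.

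Let $U$ be the set of vertices whose $R$-ball is not a tree. Exploring a ball exposes at most $\Delta^{R+1}$ pairs, and each closes a cycle with probability $O(\Delta^{R+1}/n)$. Hence $\mathbb E|U|=O(\Delta^{2R+2})=n^{o(1)}$.

By regularity, the vertices outside $U$ form a single $R$-class. The classes inside $U$ contribute at most $2|U|$ to the imbalance of a layering. So does the remaining class, because its deviation in each layer is the negative of the total deviation on $U$. Thus every layering satisfies

$$\operatorname{imb}_R(G,y)\le4|U|.\tag{12}$$

Apply Proposition 3.1 with $y_s(G)$ uniform among the optimal $k_s$-layerings. Uniformly over all grids, we obtain

$$\mathbb E\,[\operatorname{opt}(A,B)-\operatorname{split}(A,B)]=O(\varepsilon_nnD).$$

Expose the pairing one edge at a time. Two outcomes of a choice can be coupled so that the final pairings differ by rematching four half-edges. This changes each of $\operatorname{opt}$ and $\operatorname{split}$ by at most $4D$. By (4), their difference exceeds its mean by more than $\varepsilon_nnD$ with probability at most $2\exp(-\varepsilon_n^2n/(64\Delta))$. There are at most $n^{\log_2n}$ grids with $n$ nodes. With probability tending to one, all of them therefore satisfy

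$$\operatorname{opt}(A,B)-\operatorname{split}(A,B)=O(\varepsilon_nnD).\tag{13}$$

The pairing is simple with probability bounded away from zero, and conditioned on this event it is a uniform simple regular graph [16]. So (13) holds with high probability in that model as well.

It remains to bound $\operatorname{split}$ from below. By Friedman's theorem [8], the second largest eigenvalue of $A$ satisfies $\lambda_2\le2\sqrt{\Delta-1}+o(1)$ with high probability. A set of $\alpha n$ vertices has at least $(\Delta-\lambda_2)\alpha(1-\alpha)n$ boundary edges. The length of a $k$-layering is the sum of the boundary sizes of the sets $\{i:y_i\le j\}$, so

$$\operatorname{la}_k(G)\ge(\Delta-\lambda_2)\,n\sum_{j=1}^{k-1}\frac jk\Big(1-\frac jk\Big)\ge(\Delta-\lambda_2)\,\frac{n(k-1)}6.$$

Since $2\sqrt{\Delta-1}<\Delta$, this gives $\operatorname{split}(A,B)=\Omega(nD)$. The theorem now follows from (13). $\square$

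For the two classes of QAPs studied in [12], the theorem takes the following form.

**Corollary 3.3.** *Let $G$ be as in Theorem 3.2. With high probability:*

*(i) if $n=2^d$, then $\operatorname{opt}(A,H)=(1+O(\varepsilon_n))\,2d\operatorname{bw}(G)$;*

*(ii) for every $k\times l$ rectangular grid with $kl=n$,*

$$\operatorname{opt}(A,B)=(1+O(\varepsilon_n))\,\frac{2(k+l)}n\operatorname{la}_n(G).$$

*Proof.* Part (i) is immediate. For (ii), note that the $k$-layerings are exactly the vectors $y_i=\lceil kz_i/n\rceil$, where $z$ is an $n$-layering. For such a pair,

$$\Big|\operatorname{len}_G(y)-\frac kn\operatorname{len}_G(z)\Big|\le N.\tag{14}$$

Hence $\operatorname{split}(A,B)=2(k+l)\operatorname{la}_n(G)/n+O(n)$. The error is negligible because $\operatorname{split}(A,B)=\Omega(nD)=\Omega(n^{3/2})$. $\square$

Proposition 3.1 does not require the layerings to be optimal. The reductions therefore apply to algorithms as well as to optimal values.

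**Corollary 3.4.** *Fix $\Delta\ge3$ and $\beta>0$, and consider randomized polynomial-time algorithms whose input is a uniform $\Delta$-regular pairing.*

*(i) For $n=2^d$, expected cost at most $(2\beta+o(1))dn$ is attainable for the Hamming QAP if and only if expected cut size at most $(\beta+o(1))n$ is attainable for bisection.*

*(ii) For $n=k^2$, expected cost at most $(4\beta+o(1))n^{3/2}$ is attainable on the $k\times k$ grid if and only if expected length at most $(\beta+o(1))n^2$ is attainable for linear arrangement.*

*Proof.* Given an assignment, take its coordinate of least length. Conversely, turn a layering algorithm into a rule by random relabeling, and apply Proposition 3.1 with $\varepsilon=\varepsilon_n$, $R=R(\varepsilon_n)$ and the estimate (12). In (ii), use (14) to pass between $k$-layerings and linear arrangements. $\square$

### 3.3 A corrected bound for graphs with unequal degrees

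Neither randomness nor regularity can be omitted from Theorem 3.2. On the hypercube, the splitting bound is zero for two disjoint copies of any cubic graph of order $n/2$. It is also zero for a random cubic graph on $n/2$ vertices together with $n/2$ isolated vertices. In both examples the optimum is positive.

In the second example the best bisection separates the vertices by a local property, their degree. Only a few coordinates of a hypercube assignment can do this. Accordingly, let $\operatorname{bw}_R(G)$ be the least cut size among bisections that divide every $R$-class into two parts whose sizes differ by at most one. Such bisections exist whenever $n$ is even.

**Lemma 3.5.** *Let $G$ be any multigraph on $n=2^d$ vertices with maximum degree at most $\Delta$, and let $T$ be its number of $R$-classes. Then*

$$\operatorname{opt}(A,H)\ge2d\operatorname{bw}_R(G)-\Delta\big(n\sqrt{dT}+dT\big).$$

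*Proof.* Write the coordinates of an optimal assignment as vectors $x_1,\dots,x_d\in\{-1,1\}^n$. They are orthogonal, so $Y=n^{-1}\sum_sx_sx_s^T$ is a projection. This is the projection identified in Corollary 2.3 of [12]. Let $P$ average over the $R$-classes. Then

$$\sum_s\|Px_s\|^2=n\operatorname{Tr}(PY)\le nT,$$

and hence $\sum_s\|Px_s\|_1\le n\sqrt{dT}$.

Choose a target sum for each class: 0 if its size is even, and $\pm1$ if its size is odd, with total zero. Changing at most $(\|Px_s\|_1+T)/2$ signs of $x_s$ attains all the targets, and each change alters the cut size by at most $\Delta$. So $x_s$ cuts at least $\operatorname{bw}_R(G)-\Delta(\|Px_s\|_1+T)/2$ edges. Sum over $s$ and multiply by two. $\square$

For random graphs of bounded degree, no further correction is needed.

**Theorem 3.6.** *Fix $\Delta\ge3$. For each $d$, let $G$ be a uniform pairing on $n=2^d$ vertices with an arbitrary prescribed degree sequence bounded by $\Delta$. Then*

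$$\lim_{R\to\infty}\ \limsup_{d\to\infty}\ \frac1{dn}\,\mathbb E\,\big|\operatorname{opt}(A,H)-2d\operatorname{bw}_R(G)\big|=0.$$

*Proof.* Fix $0<\varepsilon\le1/2$ and $R\ge R(\varepsilon)$, and put $Z=\operatorname{opt}(A,H)-2d\operatorname{bw}_R(G)$. Both $T$ and $L$ are bounded independently of $d$. By Lemma 3.5, the negative part of $Z$ is $o(dn)$, uniformly over all pairings.

Apply Proposition 3.1 with every $y_s(G)$ uniform among the bisections attaining $\operatorname{bw}_R(G)$. These have imbalance at most $T$, so $\mathbb EZ\le(6\Delta\varepsilon+o(1))dn$. It follows that $\mathbb E|Z|\le(6\Delta\varepsilon+o(1))dn$. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

## 4 Comparison with the semidefinite bound

Mittelmann and Peng observed that their bound can be weak for sparse flow matrices. For the Hamming QAP on random regular graphs we can now quantify the loss and identify its source. With $\mathbf 1$ denoting the all-ones vector, model (30) of [12] is

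$$\begin{aligned}\mu_{SDP}=\min\quad&\frac d2\,\mathbf 1^TA\mathbf 1-\frac n2\operatorname{Tr}(AY)\\ \text{s.t.}\quad&\operatorname{diag}(Y)=\frac dn\mathbf 1,\qquad Y\mathbf 1=0,\\&y_{ij}\le\frac{d-2}n\ \ (i\ne j),\qquad0\preceq Y\preceq I.\end{aligned}$$

Its asymptotic value follows from a standard local construction, of the kind used for the bisection relaxation in [13].

**Proposition 4.1.** *Let $G$ be a uniformly random simple $\Delta$-regular graph on $n=2^d$ vertices, with $\Delta\ge3$ fixed. With high probability,*

$$\mu_{SDP}=\big(\Delta/2-\sqrt{\Delta-1}+o(1)\big)\,dn.$$

*Proof.* Every feasible $Y$ satisfies $\operatorname{Tr}(AY)\le d\lambda_2$, so Friedman's theorem gives the lower estimate.

For the upper estimate, fix a small $\eta>0$. Constants below may depend on $\eta$. The spectral measure $\kappa$ of the infinite $\Delta$-regular tree has support $[-2\sqrt{\Delta-1},2\sqrt{\Delta-1}]$ [11]. Choose a polynomial $p$ with

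$$\int p^2\,d\kappa=1,\qquad\int z\,p(z)^2\,d\kappa(z)\ge2\sqrt{\Delta-1}-\eta.$$

With high probability, all but $o(n)$ vertices have a tree as their ball of radius $\deg p+1$. Form $Z$ from $p(A)^2$ by replacing the rows and columns of the exceptional vertices with those of $I$. Then $Z$ is positive semidefinite, has unit diagonal and bounded absolute row sums, and satisfies

$$\operatorname{Tr}(AZ)\ge\big(2\sqrt{\Delta-1}-\eta-o(1)\big)n.$$

Let $Q=I-\mathbf 1\mathbf 1^T/n$. The entries of $QZQ-Z$ are $O(1/n)$. The linear map $u\mapsto\operatorname{diag}(Q\operatorname{Diag}(u)Q)$ differs from the identity by $O(1/n)$ in the $\ell_\infty$ operator norm. We can therefore choose $u_i=\eta+O(1/n)$ so that

$$Z'=Q\big((1-\eta)Z+\operatorname{Diag}(u)\big)Q$$

has unit diagonal. This matrix is positive semidefinite, annihilates $\mathbf 1$, and has bounded norm. Its off-diagonal entries are at most $1-\eta+O(1/n)$. Thus $Y=(d/n)Z'$ is feasible for large $n$. Finally $\operatorname{Tr}(AZ')=(1-\eta)\operatorname{Tr}(AZ)+O(1)$, and we let $\eta$ tend to zero. $\square$

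Two published estimates make the comparison numerical. Lichev and Mitsche [9] prove that a random cubic graph satisfies $0.103295\,n\le\operatorname{bw}(G)\le0.139822\,n$ with high probability. Dembo, Montanari and Sen [6] prove that, as $n\to\infty$ and then $\Delta\to\infty$,

$$\operatorname{bw}(G)/n=\Delta/4-P_*\sqrt{\Delta/4}+o(\sqrt\Delta),$$

where $P_*\approx0.7632$ is the Parisi constant. Table 1 combines these estimates with Corollary 3.3 and Proposition 4.1.

| Degree | Semidefinite bound | Optimum |
|---|---|---|
| $\Delta=3$ | $\approx0.0286$ | between $0.0688$ and $0.0933$ |
| $\Delta\to\infty$ | $\frac12-(1+o(1))/\sqrt\Delta$ | $\frac12-(P_*+o(1))/\sqrt\Delta$ |

Table 1: Cost divided by $\Delta dn$ for large $n$. This is the mean fraction of coordinates in which adjacent vertices differ.

The lower estimates for the optimum need only (2), while the upper estimates use Theorem 3.2. By Corollary 3.3 and Proposition 4.1, the ratio $\operatorname{opt}(A,H)/\mu_{SDP}$ is asymptotically the ratio of $\operatorname{bw}(G)$ to $(\Delta-2\sqrt{\Delta-1})n/4$, the asymptotic eigenvalue bound for a single bisection. On these instances, the whole leading-order gap of the relaxation is already present in one coordinate.

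## 5 Conclusions

For random regular flow graphs of fixed degree, requiring the coordinates to form a bijection has no leading-order cost on any grid. The Hamming and rectangular Manhattan QAPs then reduce asymptotically to bisection and linear arrangement. For random graphs with unequal bounded degrees, the Hamming QAP reduces to bisection with local balance constraints. These statements are asymptotic, and they do not make the remaining one-coordinate problems easy to solve.

Three questions remain. First, we do not know the true order of $\operatorname{opt}-\operatorname{split}$ for random regular graphs. On the hypercube our proof gives $O(n\sqrt d\ln d)$. Second, Lemma 3.5 relies on having many coordinates, and we have no counterpart of Theorem 3.6 for a rectangle. Third, Lemma 3.5 holds for every graph, and its proof works for any vertex partition. It would be useful to know whether it can strengthen computed bounds at moderate sizes when combined with a relaxation of the constrained bisection problem.
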